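# Hereditarily Game Determined Spaces, Fragmentability and Generic Uniqueness of Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** On a game determined space, generic existence of minimizers for the continuous perturbations of a lower semicontinuous function is known to imply generic well-posedness. On a space fragmented by a metric finer than its topology, it also implies generic uniqueness. We ask whether the first hypothesis, imposed on all subspaces, is equivalent to the second. We prove in ZFC that it is for completely regular spaces each of whose compact subsets has countable tightness or weight less than $\mathfrak c^{+\omega}$. Under the generalized continuum hypothesis we prove it for all completely regular spaces. With no additional assumption, a completely regular space is fragmented by such a metric if and only if all subspaces of its countable power are game determined.

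**Key words:** Fragmentable space • Game determined space • Hereditary property • Topological game • Tykhonov well-posedness

**Mathematics Subject Classifications (2020):** Primary: 54E99, 91A44; Secondary: 49K40, 54A25, 54D30

## 1 Introduction

All spaces in this paper are completely regular and Hausdorff. Consider a space $X$, the Banach space $C(X)$ of bounded continuous functions on it, and a proper lower semicontinuous function $f:X\to\mathbb R\cup\{+\infty\}$ with finite infimum. Three sets of perturbations $g\in C(X)$ are attached to $f$. We write $g\in E(f)$ when $f+g$ has a minimizer. We write $g\in W(f)$ when $f+g$ is *well posed*, that is, when each of its minimizing nets has a cluster point. If in addition the minimizer is unique, then $f+g$ is *Tykhonov well posed* and we write $g\in T(f)$.

Kenderov and Revalski [11] compared the sizes of these sets by means of the *determination game* $DG(X)$. In round $n\ge1$ the player $\Sigma$ selects a nonempty set $A_n\subset B_{n-1}$, where $B_0=X$, and the player $\Omega$ replies with a nonempty relatively open subset $B_n$ of $A_n$. The play is won by $\Omega$ if $\bigcap_n\overline{B_n}$ is empty, or if it is compact and each of its neighborhoods contains some $B_n$. The space is *game determined* when $\Omega$ has a winning strategy.

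A metric *fragments* $X$ if every nonempty subset of $X$ has nonempty relatively open subsets of arbitrarily small diameter [7]. The space is *fragmentable* if such a metric exists. As in [3], it is *strictly fragmentable* if the metric can be chosen so that its topology contains that of $X$. Theorems 20.3 and 20.7 of [11] say the following about any $f$ for which $E(f)$ is residual in $C(X)$:

- if $X$ is game determined, then $W(f)$ is residual;
- if $X$ is strictly fragmentable, then $T(f)$ is residual.

The two hypotheses behave differently when the minimization is constrained to a subset. Strict fragmentability passes to every subspace and implies game determinacy. Game determinacy can be lost: all compact spaces have it, and so do their Borel subsets, but a sigma-product of uncountably many intervals does not [11, Example 20.4]. Call $X$ *hereditarily game determined* if all its subspaces are game determined. Our aim is to study the following question, which does not seem to have been considered before.

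> *Is every hereditarily game determined space strictly fragmentable?*

In other words, does the hypothesis that yields generic well-posedness, when required under every constraint, become the hypothesis that yields generic uniqueness?

Theorem 4 gives a positive answer in ZFC when each compact subset of $X$ has countable tightness or weight less than $\mathfrak c^{+\omega}=\sup\{\mathfrak c,\mathfrak c^+,\mathfrak c^{++},\dots\}$, where $\mathfrak c=2^{\aleph_0}$. It gives a positive answer for all spaces under the generalized continuum hypothesis (GCH). We do not know whether the unrestricted statement is provable in ZFC. Theorem 5 needs no additional assumption. It says, among other things, that $X$ is strictly fragmentable exactly when $X^{\mathbb N}$ is hereditarily game determined.

The closest earlier result is due to Kenderov, Kortezov and Moors [9] (see also [3, Theorem 5.5]): a space is strictly fragmentable if and only if it is both fragmentable and game determined. There a fragmenting metric is given. Here it has to be built from unrelated strategies on the subspaces. Countably many strategies are easy to combine, which settles the case $|X|\le\mathfrak c$, but countably many subsets cannot separate the points of a larger space. Our results are similar in spirit to those of Arhangel'skii [2] and Hodel [6] on spaces all of whose subspaces are Lindelöf $p$-spaces or Lindelöf $\Sigma$-spaces. Those hypotheses bound the cardinality by $\mathfrak c$, whereas ours is satisfied by every metric space.

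## 2 Preliminary Results and Notions

We first translate strategies into partitions. This section adapts known tools: the relatively open partitionings of Ribarska [12], their construction from strategies by Kenderov and Moors [10], and the description of $DG(X)$ in a compactification from [9]. We include proofs of the forms we need.

A *rank* on a space $Y$ is an ordinal-valued function $\varphi$ such that $\{\varphi\le\xi\}$ is open for every ordinal $\xi$. The sets $\{\varphi\ge\xi\}$ are then closed. The nonempty level sets of $\varphi$ are its *cells*. We use three elementary facts.

(R1) Every nonempty set $A\subset Y$ has a nonempty relatively open subset contained in one cell, namely the set on which $\varphi|_A$ is least.

(R2) A rank attains its maximum on every nonempty compact set.

(R3) Let $\varphi$ be a rank, and let $\psi$ be a function whose restriction to each cell of $\varphi$ is a rank. Then the pair $(\varphi,\psi)$, ordered lexicographically, defines a rank. Indeed, its sublevel sets have the form $\{\varphi<\xi\}\cup(\{\varphi\le\xi\}\cap U)$ with $U$ open.

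For the rest of this section $K$ is a compact space, and closures are taken in $K$. A *grid* on $K$ is a sequence $\Phi=(\varphi_n)_{n\ge1}$ of ranks such that the closure of each cell of $\varphi_{n+1}$ lies in a cell of $\varphi_n$. Let $P_n(x)$ be the cell of $\varphi_n$ containing $x$. The *class* of $x$ is
$$[x]_\Phi=\bigcap_nP_n(x)=\bigcap_n\overline{P_n(x)}.$$
The classes partition $K$ into compact sets. The definition also gives:

$(*)$ If, for each $n$, the set $B_n$ lies in a cell of $\varphi_n$, then $\bigcap_n\overline{B_n}$ lies in one class.

A grid *saturates* a set if the set is a union of classes. A grid $\Psi$ *refines* $\Phi$ if each class of $\Psi$ lies in a class of $\Phi$.

**Lemma 1.** *For every countable family of ranks on $K$ there is a grid on whose classes all these ranks are constant. In particular, countably many grids have a common refinement.*

*Proof.* Given a rank $\varphi$, enumerate $K$ by ordinals as $(x_i)_i$ so that $\varphi(x_i)$ is nondecreasing. Choose open sets $U_i\ni x_i$ with $\overline{U_i}\subset\{\varphi\le\varphi(x_i)\}$. Then $\varphi'(y)=\min\{i:y\in U_i\}$ is a rank. If $\varphi'(x_j)=i$, then $i\le j$, and so $\varphi(x_j)\ge\varphi(x_i)$. Hence
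$$\overline{\{\varphi'=i\}}\subset\overline{U_i}\cap\{\varphi\ge\varphi(x_i)\}\subset\{\varphi=\varphi(x_i)\}.$$
For a sequence $(\rho_n)$ of ranks, put $\varphi_1=\rho_1$ and $\varphi_{n+1}=(\varphi_n,\rho_{n+1})'$, using (R3). ■

**Lemma 2.** *Let $Y\subset K$ and let $s$ be any strategy for $\Omega$ in $DG(Y)$. There is a grid $\Phi$ on $K$ such that, for each $y\in Y$, some play $\{A_n,B_n\}_{n\ge1}$ following $s$ satisfies*
$$y\in\bigcap_nB_n\quad\text{and}\quad[y]_\Phi\subset\bigcap_n\overline{B_n}.$$

*Proof.* We construct ranks $\psi_n$ on $Y$ and attach to each cell $B$ of $\psi_n$ a partial play of $n$ rounds that follows $s$ and ends with $B$. Start with $\psi_0\equiv0$ and the empty play.

Suppose that the partial play $p$ is attached to the cell $B$ of $\psi_n$. Define by transfinite recursion
$$A^\zeta=B\setminus\bigcup_{\eta<\zeta}B^\eta,\qquad B^\zeta=s(p,A^\zeta),$$
for as long as $A^\zeta\ne\emptyset$. The sets $B^\zeta$ partition $B$, and their initial unions are open in $B$. By (R3), the sets obtained in this way from all the cells of $\psi_n$ are the cells of a rank $\psi_{n+1}$. Attach $(p,A^\zeta,B^\zeta)$ to $B^\zeta$. The cells containing a given $y\in Y$ are now the moves of $\Omega$ in a play following $s$.

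For $x\in K$ let $\rho_n(x)$ be the least $\xi$ with $x\notin\overline{\{\psi_n\ge\xi\}}$. This is a rank on $K$. If $y\in Y$ and $\psi_n(y)=\xi$, then $\rho_n(y)=\xi+1$, and the cell of $\rho_n$ containing $y$ is
$$\overline{\{\psi_n\ge\xi\}}\setminus\overline{\{\psi_n\ge\xi+1\}}\subset\overline{\{\psi_n=\xi\}}.$$
Apply Lemma 1 to $(\rho_n)$. ■

**Proposition 3.** *Let $Y\subset K$.*

*(a) $Y$ is game determined if and only if some grid on $K$ saturates $Y$.*

*(b) $Y$ is strictly fragmentable if and only if some grid $\Phi$ on $K$ satisfies $[y]_\Phi=\{y\}$ for all $y\in Y$.*

*Proof.* (a) Apply Lemma 2 to a winning strategy, and consider the play associated with $y\in Y$. The set $S=Y\cap\bigcap_n\overline{B_n}$ is nonempty. So it is compact, and each of its neighborhoods contains some $B_n$. Since $S$ is the intersection of its closed neighborhoods in $K$, we get $[y]_\Phi\subset\bigcap_n\overline{B_n}=S\subset Y$.

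Conversely, let $(\varphi_n)$ saturate $Y$. By (R1), $\Omega$ can choose $B_n$ inside a cell of $\varphi_n$. If $\bigcap_n\overline{B_n}$ meets $Y$, then it lies in $Y$ by $(*)$. It is compact, and by compactness each of its neighborhoods contains some $B_n$. Thus $\Omega$ wins.

(b) Let the metric $d$ witness strict fragmentability. Apply Lemma 2 to a strategy that chooses $B_n$ of $d$-diameter less than $1/n$. If $y\in\bigcap_nB_n$, then every neighborhood of $y$ contains some $B_n$, so $\bigcap_n\overline{B_n}=\{y\}$.

Conversely, for distinct $y,y'\in Y$ put $d(y,y')=1/n$, where $n$ is the first index with $\varphi_n(y)\ne\varphi_n(y')$. This metric fragments $Y$ by (R1). The compact sets $\overline{P_n(y)}$ decrease to $\{y\}$. Hence every neighborhood of $y$ contains some set $P_n(y)\cap Y$, which is the open $d$-ball of radius $1/n$ about $y$. ■

Finally, recall that a compact space is fragmentable if and only if it is strictly fragmentable [12].

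## 3 Fragmentability of Hereditarily Game Determined Spaces

A space has *countable tightness* if each point in the closure of a set lies in the closure of a countable subset of that set. Our main results are the following.

**Theorem 4.** *Let $X$ be a completely regular space, and suppose that every compact set $H\subset X$ satisfies at least one of the following conditions:*

*(a) the weight of $H$ is less than $\mathfrak c^{+\omega}$;*

*(b) $H$ has countable tightness;*

*(c) $H$ is the union of two sets, neither of which contains a copy of the Cantor set;*

*(d) $2^\mu=\mu^+$ for every cardinal $\mu$ of countable cofinality with $\mathfrak c<\mu\le|H|$.*

*Then $X$ is hereditarily game determined if and only if it is strictly fragmentable. In particular, under GCH the two properties are equivalent for all completely regular spaces.*

**Theorem 5.** *For every completely regular space $X$ the following are equivalent:*

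*(i) $X$ is strictly fragmentable;*

*(ii) $X$ is hereditarily game determined and all its compact subsets are fragmentable;*

*(iii) $X^{\mathbb N}$ is hereditarily game determined;*

*(iv) $X\times M$ is hereditarily game determined for every complete metric space $M$.*

In the next three lemmas $X$ is an arbitrary hereditarily game determined space, and grids are taken on a fixed compactification $K$ of $X$. Call a subset of $X$ *thin* if it is strictly fragmentable, and *thick* otherwise. By Lemma 1 and Proposition 3(b), subsets and countable unions of thin sets are thin. By Lemma 1 and Proposition 3(a), given countably many grids and countably many subsets of $X$, a single grid refines all the former and saturates all the latter.

The first lemma treats arbitrarily many classes at once with only countably many subsets of $X$.

**Lemma 6.** *Let $Y\subset X$, and let $\Phi$ be a grid such that every compact subset of $Y$ lying in one class of $\Phi$ is thin. Then $Y$ is thin. In particular, every thick set contains a thick compact set.*

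*Proof.* Let $\Phi_0$ refine $\Phi$ and saturate $Y$. Each class $Q\subset Y$ of $\Phi_0$ is thin, so there are ranks $\varphi_n^Q$, $n\ge1$, on $Q$ that together separate its points. Define $\rho_n$ on $Y$ by $\rho_n|_Q=\varphi_n^Q$.

We construct successively finer grids $\Phi_k$ and write $[y]_k$ for their classes. Given $\Phi_k$, use (R2) to define, for $y\in Y$,
$$m_{k,n}(y)=\max\{\rho_n(x):x\in[y]_k\},\qquad Y_{k,n}=\{y\in Y:\rho_n(y)=m_{k,n}(y)\}.$$
Let $\Phi_{k+1}$ refine $\Phi_k$ and saturate all the sets $Y_{k,n}$, $n\ge1$.

Fix $y\in Y$ and $n$. The function $m_{k,n}$ is constant on $[y]_k$. If $y\notin Y_{k,n}$, then $[y]_{k+1}$ misses $Y_{k,n}$, and therefore $m_{k+1,n}(y)<m_{k,n}(y)$. Ordinals cannot decrease forever, so $y\in Y_{k,n}$ for some $k$. For this $k$ we have $[y]_{k+1}\subset Y_{k,n}$, so $\rho_n$ is constant on $[y]_{k+1}$.

Let $\Psi$ refine all the grids $\Phi_k$. Every $\rho_n$ is constant on $[y]_\Psi\subset[y]_0$, and hence $[y]_\Psi=\{y\}$. The last assertion follows by taking for $\Phi$ the grid with one class. ■

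**Lemma 7.** *A union of at most $\mathfrak c$ thin sets is thin.*

*Proof.* Write the union as $\bigcup_{t\in\mathbb R}Y_t$ with the $Y_t$ thin and pairwise disjoint. Take a grid that saturates $\bigcup_{t<q}Y_t$ for every rational $q$. Each class meets at most one $Y_t$, so Lemma 6 applies. ■

Let $H\subset X$ be compact, and fix a function $L$ assigning to each sequence in $H$ one of its cluster points. Call $S\subset H$ *$L$-closed* if $L(S^{\mathbb N})\subset S$. Closed sets are $L$-closed. The smallest $L$-closed set $\langle D\rangle$ containing $D$ is obtained by iterating $L$ for $\omega_1$ steps, so
$$|\langle D\rangle|\le(|D|+2)^{\aleph_0}.$$
For a thick compact set $F\subset H$ put
$$\mu(F)=\min\{|D|:D\subset F\text{ and }\langle D\rangle\text{ is thick}\}.$$
Then $\mu(F)\le|F|$, and every subset of $F$ of cardinality less than $\mu(F)$ is thin.

Filtrations by sets closed under limits are familiar from partition problems for topological spaces [4, 15]. The next proof combines them with a stationary set argument of the kind used in [5].

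**Lemma 8.** *The cardinal $\mu(F)$ is greater than $\mathfrak c$ and has countable cofinality. In particular, $\mu(F)\ge\mathfrak c^{+\omega}$.*

*Proof.* Sets of cardinality at most $\mathfrak c$ are thin by Lemma 7, so $\mu(F)>\mathfrak c$. Suppose that $\chi=\operatorname{cf}\mu(F)$ is uncountable. Take $D$ attaining the minimum, and write it as an increasing union of sets $D_\alpha$, $\alpha<\chi$, of smaller cardinality. The sets $S_\alpha=\langle D_\alpha\rangle$ are thin. Their union $S$ is $L$-closed, so it equals $\langle D\rangle$ and is thick. For $x\in S$ put
$$r(x)=\min\{\alpha:x\in S_\alpha\}.$$

Choose disjoint stationary sets $J_0,J_1\subset\chi$ consisting of ordinals of cofinality $\omega$ (see [8, Chap. 8]). One of the sets $r^{-1}(J_0)$ and $S\setminus r^{-1}(J_0)$ is thick. By Lemma 6 there are a thick compact set $F_\emptyset\subset S$ and $J\in\{J_0,J_1\}$ with
$$r(F_\emptyset)\cap J=\emptyset.$$
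Removing a thin set from a thick set leaves it thick. Using Lemma 6 again, choose thick compact sets $F_\sigma$, indexed by the finite sequences $\sigma$ of ordinals below $\chi$, so that
$$F_{\sigma^\frown\alpha}\subset F_\sigma\setminus S_\alpha\qquad(\alpha<\chi).$$
Pick $y_\sigma\in F_\sigma$.

Consider the ordinals $\delta<\chi$ such that $r(y_\sigma)<\delta$ whenever all terms of $\sigma$ are below $\delta$. They form a closed unbounded set, so one of them lies in $J$. For this $\delta$ take ordinals $\alpha_1<\alpha_2<\cdots$ with supremum $\delta$. Put $\sigma_n=(\alpha_1,\dots,\alpha_n)$ and $x=L\big((y_{\sigma_n})_n\big)$.

All the points $y_{\sigma_n}$ belong to the $L$-closed set $S_\delta$, so $x\in S_\delta$. The sets $F_{\sigma_n}$ are closed and decreasing, so $x$ lies in each of them, and hence in no $S_{\alpha_n}$. Thus $x\in F_\emptyset$ and $r(x)=\delta\in J$, a contradiction. ■

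*Proof of Theorem 4.* A strictly fragmentable space is hereditarily game determined by Proposition 3. Conversely, let $X$ be hereditarily game determined. We show that any compact set $H\subset X$ satisfying one of (a)–(d) is thin. The theorem then follows from Lemma 6.

*Case (a).* Let the weight of $H$ be at most $\kappa=\mathfrak c^{+n}$, with $n$ finite. Hausdorff's formula gives $\kappa^{\aleph_0}=\kappa$. Each value of a rank on $H$ is its maximum on some basic open set, so a rank takes at most $\kappa$ values on $H$. By Proposition 3(b), thin subsets of $H$ have at most $\kappa^{\aleph_0}=\kappa$ points. If $H$ were thick, Lemma 8 would give $|H|\ge\mu(H)>\kappa^+$, and $H$ would have a thin subset of cardinality $\kappa^+$. So $H$ is thin.

Separable compact spaces have weight at most $\mathfrak c$. We have therefore shown, for every hereditarily game determined $X$:

$(**)$ Every separable compact subset of $X$ is thin.

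*Case (b).* The argument is modeled on Arhangel'skii's free sequences [1]. We define grids $\Phi_\xi$, with classes $[x]_\xi$, and sets $Y_\xi\subset H$ for $\xi<\omega_1$. Let $\Phi_\xi$ refine all earlier grids and saturate $H$ and all the sets $Y_\zeta$, $\zeta<\xi$. Select one point in each class of $\Phi_\xi$, and let $y_\xi(x)$ be the point selected in $[x]_\xi$. For $x\in H$ put
$$G_\xi(x)=\overline{\{y_\zeta(x):\zeta\le\xi\}},\qquad Y_\xi=\{x\in H:x\in G_\xi(x)\}.$$
The set $G_\xi(x)\subset H$ depends only on $[x]_\xi$. Hence
$$Y_\xi\cap[x]_\xi=G_\xi(x)\cap[x]_\xi,$$
and this set is thin by $(**)$. By Lemma 6 each $Y_\xi$ is thin. By Lemma 7 it remains to show that these sets cover $H$.

Suppose that $x\in H$ belongs to no $Y_\xi$. Then $[x]_{\xi+1}$ misses $Y_\xi$, and by the last equality it misses $G_\xi(x)$. Let $z\in H$ be a cluster point of the net $(y_\zeta(x))_{\zeta<\omega_1}$. Since the classes of $x$ are closed and decreasing, $z\in[x]_{\xi+1}$ for every $\xi$. Thus $z$ belongs to no $G_\xi(x)$, which contradicts countable tightness.

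*Case (c).* Suppose that $H$ is thick. By Lemma 6 one of the two given sets contains a thick compact set $F$. Scattered spaces are fragmented by the discrete metric, so $F$ is not scattered and therefore maps continuously onto $[0,1]$. Let $G$ be a minimal closed subset of $F$ that is mapped onto $[0,1]$. By minimality, $G$ is separable and has no isolated points. By $(**)$ there is a grid $(\varphi_n)$ for which each point of $G$ is a class.

Put $U_\emptyset=G$. Using (R1), choose nonempty relatively open sets $U_\sigma\subset G$ for $\sigma\in\{0,1\}^n$, $n\ge1$, each lying in a cell of $\varphi_n$. Choose them so that $U_{\sigma^\frown0}$ and $U_{\sigma^\frown1}$ always have disjoint closures contained in $U_\sigma$. By $(*)$, the closures along each infinite branch meet in exactly one point. The resulting map $\{0,1\}^{\mathbb N}\to G$ is injective, and it is continuous by compactness. So $F$ contains a Cantor set, a contradiction.

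*Case (d).* Suppose that $H$ is thick, and put $\mu=\mu(H)$. By Lemma 8, $\mu$ has countable cofinality and (d) applies to it. Each subset of $H$ of cardinality $\mu$ is a countable union of smaller sets, and so is thin. Choose a thick set $S=\langle D\rangle$ with $|D|=\mu$. Then $|S|\le\mu^{\aleph_0}\le2^\mu=\mu^+$. Consider the family
$$\mathcal D=\{\langle D'\rangle:D'\subset S,\ |D'|\le\mu,\ \langle D'\rangle\text{ is thick}\}.$$
Its members are subsets of $S$ of cardinality $\mu^+$, and $|\mathcal D|\le(\mu^+)^\mu=\mu^+$. As in Bernstein's construction, select recursively two new points from each member of $\mathcal D$. This gives a partition of $S$ into two sets, both of which meet every member of $\mathcal D$.

One of the two sets contains a thick compact set $F$. We have $\mu(F)\le|F|\le\mu^+$, and $\mu(F)$ has countable cofinality, so $\mu(F)\le\mu$. Hence $F$ contains a member of $\mathcal D$. This contradicts the choice of the partition. ■

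*Proof of Theorem 5.* Countable products of strictly fragmentable spaces are strictly fragmentable. To see this, compose the ranks from Proposition 3(b) with the projections of a product of compactifications, and apply Lemma 1. Metric spaces are strictly fragmentable, so (i) implies (ii), (iii) and (iv). Lemma 6 shows that (ii) implies (i).

Assume (iii) or (iv). Then $X$ itself is hereditarily game determined, so by Lemma 6 it suffices to prove that each nonempty compact set $H\subset X$ is thin. Let $Z$ be the set $H$, with its own topology in case (iii) and with the discrete topology in case (iv). In either case the space
$$Y=\big\{(x,z)\in H\times Z^{\mathbb N}:x\in\overline{\{z_1,z_2,\dots\}}\,\big\},$$
where the closure is taken in $H$, is game determined. Let $(\varphi_n)$ be a grid on $H\times\beta(Z^{\mathbb N})$ that saturates $Y$. For a finite sequence $\sigma$ in $Z$, let $N(\sigma)$ be the set of its extensions in $Z^{\mathbb N}$.

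We define a strategy for $\Omega$ in $DG(H)$, together with finite sequences $\emptyset=\sigma_0\subset\sigma_1\subset\cdots$. Given $A_n$, pick $y_n\in A_n$. By (R1), some nonempty relatively open subset of $A_n\times N(\sigma_{n-1}{}^\frown y_n)$ lies in a cell of $\varphi_n$. Basic open sets restrict only finitely many coordinates. So this subset contains a set $B_n\times N(\sigma_n)$, where $B_n$ is nonempty and relatively open in $A_n$, and $\sigma_n$ extends $\sigma_{n-1}{}^\frown y_n$. Let $\Omega$ play $B_n$.

For a play following this strategy, put $z=\bigcup_n\sigma_n$ and $S=\bigcap_n\overline{B_n}=\bigcap_n\overline{A_n}$. By $(*)$, the set $S\times\{z\}$ lies in one class. It meets $Y$, because $S$ contains a cluster point of $(y_n)$ and each $y_n$ is a term of $z$. Hence $S\times\{z\}\subset Y$. This means that $S$ lies in the separable compact set $\overline{\{z_1,z_2,\dots\}}$, so $S$ is thin by $(**)$.

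Lemma 2 now provides a grid for which the class of each point of $H$ is thin. By Lemma 6, $H$ is thin. ■

The following example shows that the word "hereditarily" cannot be omitted from Theorem 4 or from Theorem 5(ii).

*Example 9.* Let $K=[0,1]\times\{0,1\}$ carry the lexicographic order topology. This is the split interval, a separable and hereditarily Lindelöf compact space. A rank on $K$ has countably many cells. Each open set is a countable union of order intervals, so it separates only countably many of the pairs $\{t\}\times\{0,1\}$. Consequently, for any grid, all but countably many pairs lie in a single class.

Take a Bernstein set $B\subset[0,1]$ and put $X=B\times\{0,1\}$. Pulling back ranks from $[0,1]$ gives a grid whose classes lie in the pairs, so $X$ is game determined. Its compact subsets are countable, and hence metrizable. Nevertheless, by Proposition 3, $X$ is not strictly fragmentable, and its subspace $B\times\{1\}$ is not game determined. The space $K$ itself shows that it is not enough to require game determinacy of all Borel subspaces.

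## 4 Concluding Remarks

Combining our results with [11, Theorem 20.7] gives the following consequence for optimization.

**Corollary 10.** *Suppose that $X$ is hereditarily game determined and each of its compact subsets satisfies one of (a)–(d), or that $X^{\mathbb N}$ is hereditarily game determined. Let $Y\subset X$, and let $f:Y\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded from below. If $E(f)$ is residual in $C(Y)$, then so is $T(f)$.*

*Proof.* By Theorem 4 or Theorem 5, $X$ is strictly fragmentable, and so is $Y$. Apply [11, Theorem 20.7] to $Y$. ■

Conditions (a) and (b) cover all separable spaces, and all spaces whose compact subsets are first countable, sequential, Corson or Rosenthal compacta. In each of these classes, a space that is not strictly fragmentable must contain a subspace that is not game determined. This applies, for instance, to $\beta\mathbb N$, to $[0,1]^{\omega_1}$ and to every nonfragmentable Corson compact space.

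Ribarska [12] proved that $C(H)$ is a weak Asplund space whenever $H$ is compact and fragmentable. Thus $C(H)$ is weak Asplund for every hereditarily game determined compact space $H$ that satisfies one of (a)–(d).

It remains open whether Theorem 4 holds in ZFC without (a)–(d). By Theorem 5, this amounts to asking whether countable powers of hereditarily game determined spaces are again hereditarily game determined. By Lemma 6, it is enough to consider compact spaces.

Condition (c) has been studied in its own right. A theorem of Weiss [15] (see also [14, Sect. 10]) gives it for all Hausdorff spaces, provided that $\mu^{\aleph_0}=\mu^+$ and Jensen's principle $\square_\mu$ hold for every $\mu>\mathfrak c$ of countable cofinality. By Jensen's covering theorem these assumptions hold unless $0^\#$ exists. A counterexample to the unrestricted statement would therefore require both a failure of GCH and the existence of $0^\#$. On the other hand, Shelah [13] showed, relative to a supercompact cardinal, that (c) can consistently fail for a compact space. So a proof in ZFC cannot be expected from (c) alone.
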